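# From Ratios to Signs: A Short Proof that Points Stall and Trajectories Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching the sensor streams of a physical interaction requires telling it apart from a *twin*, a second execution under the same condition and drive. Zhu, Liu, Lei, Wei and Yuen proved that pooled embeddings stall below perfect accuracy on this task, whereas time-locked trajectories err with probability $O(1/T)$ on windows of length $T$. We give a simpler proof of their full theorem. It studies only the sign of each score margin. For points, a single direction along which the limiting margin turns negative both excludes ties and forces errors. For trajectories, a single threshold placed between the two candidates removes the need to estimate either score. The argument also lowers the constant in the error bound from $125$ to $16$.

## 1 Introduction

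A multimodal aligner takes a recording in one modality and retrieves the simultaneous recording in another. It may pool each recording into a unit vector, called a *point*, or keep the centered time series, called a *trajectory*. Zhu et al. [1] compare the two when the distractor is a twin of the true event.

Their analysis culminates in a separation theorem [1, Theorem 3]. Point accuracy tends to a constant below one. Trajectory error is at most $125\,\Gamma/(\delta^2T)$, where $\Gamma$ controls the variance of window averages and the *event gap* $\delta$ is the population advantage of the true match. Their proof for points combines Gaussian regression, a fact about polynomial zero sets, and a separate argument for unaligned limits. Their proof for trajectories confines five random averages to a small box and carries numerical error estimates through a quotient.

Retrieval, however, depends only on which of two scores is larger. This suggests a question:

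***Can we decide the ranking without estimating the scores?***

Two elementary lemmas suffice. Our contributions are:

- **One direction for points.** Imperfect coupling supplies a vector at which the limiting margin is negative. The lines parallel to it settle the aligned and unaligned cases together (Lemma 1).
- **One threshold for trajectories.** The ranking is correct whenever the absolute errors of four averages sum to less than $\delta$ (Lemma 2). One application of Markov's inequality then gives the bound $16\,\Gamma/(\delta^2T)$.

The proof invokes no result of [1] and no ergodic theorem. For completeness, Supp. B also proves the two earlier theorems of [1].

## 2 Related Work

**Pooled and time-locked alignment.** The model and the theorem are due to Zhu et al. [1], whose proof is the only earlier one we know. We keep their window averages and their two scaling limits for the point margin, which we rederive. What changes is the passage from these quantities to a ranking.

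**Ratios and cosine rankings.** A common way to rank two empirical cosines is to show that each lies close to its population value. Tadić et al. [2, Corollary 3.7] do this for random projections, and [1] does so after factoring out the query norm. We instead compare a ratio $a/b$ with a level $\lambda$ through the sign of $a-\lambda b$. This is the device behind Fieller's treatment of ratios [3, 4]. Here one level, chosen from the observed errors, serves both ratios.

**Polynomials and spectra.** Slicing along lines is the standard way to show that a polynomial has a null zero set [5]. We choose the lines so that they also exhibit the errors of the point score. The second-moment calculation in Supp. B is the classical one from the theory of continuous spectrum [6], familiar from Wiener's lemma.

## 3 One Direction, One Threshold

### 3.1 Two Scores Rank the Same Pair

Let $S_t$ be a measurable, measure-preserving flow on a standard probability space $(X,\mu)$. The *drive* is a factor $u=\pi(x)$ with law $\gamma$, so that $\pi\circ S_t=R_t\circ\pi$ for a flow $R_t$. An event $x$ and its twin $x'$ have the joint law $\Lambda$ given by
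$$
\int a(x)\,b(x')\,d\Lambda=\int\mathbb E[a\mid u]\,\mathbb E[b\mid u]\,d\gamma .
$$

**Points.** A window of length $T$ yields three unit vectors in $\mathbb R^d$: the query $z_q$ and candidate $z_c$ from $x$, and the twin candidate $z_{c'}$ from $x'$. The point margin is
$$
\Delta^{\rm pt}_T=z_q\cdot(z_c-z_{c'}).
$$

**Trajectories.** The *dynamics layer* of an observable in $L^2(\mu,\mathbb R^k)$ is its component orthogonal to the invariant functions. Let $f$ and $h$ be the dynamics layers of the query and candidate modalities, scaled to unit $L^2$ norm. Put $f_t=f(S_tx)$, $h_t=h(S_tx)$ and $h'_t=h(S_tx')$. With $\langle\cdot\rangle_T$ the average over $t\in[0,T]$, define
$$
n=\langle f_t\cdot h_t\rangle_T,\qquad n'=\langle f_t\cdot h'_t\rangle_T,
$$
$$
w_q=\langle\|f_t\|^2\rangle_T,\qquad w=\langle\|h_t\|^2\rangle_T,\qquad w'=\langle\|h'_t\|^2\rangle_T .
$$
The score $\kappa$ is the cosine between two trajectories in $L^2([0,T],\mathbb R^k)$, so the trajectory margin is
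$$
\Delta_T=\kappa(x,x)-\kappa(x,x')=\frac1{\sqrt{w_q}}\Big(\frac n{\sqrt w}-\frac{n'}{\sqrt{w'}}\Big). \tag{1}
$$
If a denominator vanishes, we set $\Delta_T=0$, which counts as an error. The population levels and the event gap are
$$
r=\mathbb E[f_0\cdot h_0],\qquad r'=\mathbb E[f_0\cdot h'_0],\qquad \delta=r-r' .
$$
In [1] these are written $\bar\rho_{qc}$, $\bar\rho^u_{qc}$ and $\bar\rho^e_{qc}$.

**Assumptions.** Each condition below is contained in the assumption with the same label in [1, Supp. A].

- **(A1)** There are constant vectors $z_q^*,z_c^*$ and a centered, possibly degenerate Gaussian vector $\zeta=(\zeta_q,\zeta_c,\zeta_{c'})$ such that, in distribution,
$$
\xi=(\xi_q,\xi_c,\xi_{c'}):=\sqrt T\,(z_q-z_q^*,\ z_c-z_c^*,\ z_{c'}-z_c^*)\ \Rightarrow\ \zeta .
$$
The two candidates have a common center because they have the same law.
- **(A2)** If $z_q^*=z_c^*$, no matrix $M$ satisfies $\zeta_c-\zeta_q=M(\zeta_q-\zeta_{c'})$ almost surely. If $z_q^*\ne z_c^*$, then $z_q^*\cdot(\zeta_c-\zeta_{c'})$ is not almost surely zero.
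- **(A3)** For every $T>0$, each of $n,n',w,w'$ has variance at most $\Gamma/T$.

**Theorem 1** (Separation of points and trajectories; [1, Theorem 3] with a smaller constant).

*(i) Under (A1) and (A2), $\Pr[\Delta^{\rm pt}_T>0]\to p^*<1$ as $T\to\infty$, where*
$$
p^*=\begin{cases}\Pr\big[\|\zeta_q-\zeta_{c'}\|^2>\|\zeta_q-\zeta_c\|^2\big]&\text{if }z_q^*=z_c^*,\\[2pt] 1/2&\text{otherwise.}\end{cases}
$$

*(ii) Under (A3), if $\delta>0$, then for every $T>0$,*
$$
\Pr[\Delta_T\le0]\le\frac{16\,\Gamma}{\delta^2\,T}.
$$

The next two subsections state the lemmas, and Supp. A gives the proofs.

### 3.2 Points Fail Along a Line

The rescaled point margin converges to a linear or quadratic form in $\zeta$. We need to know that form at only one vector.

**Lemma 1** (One direction). *Let $\zeta$ be a centered Gaussian vector whose support is the subspace $V$. Let $F$ be a linear or quadratic form with $F(v)<0$ for some $v\in V$. Then $\Pr[F(\zeta)=0]=0$ and $\Pr[F(\zeta)<0]>0$.*

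For aligned limits, $v$ will be a fluctuation that moves the query and the twin together but moves the true candidate differently.

### 3.3 Trajectories Straddle a Threshold

For trajectories, the obstacle is the random denominator in (1). The following deterministic statement removes it.

**Lemma 2** (One threshold). *Let $-1\le r'<r\le1$, let $n,n'\in\mathbb R$, and let $w,w'>0$. Set*
$$
e=|n-r|+|w-1|,\qquad e'=|n'-r'|+|w'-1| . \tag{2}
$$
*If $e+e'<r-r'$, then $n/\sqrt w>n'/\sqrt{w'}$.*

The tolerance is exact, since $n=n'=(r+r')/2$ and $w=w'=1$ give a tie with $e+e'=r-r'$. The event gap is therefore the $\ell^1$ distance from $(r,r',1,1)$ to the set of $(n,n',w,w')$ at which retrieval fails.

## 4 Comparison of the Proofs

Table 1 lists the steps that the lemmas replace. The first two steps of part (i) in [1] motivate (A1) and show that the fluctuations are tangent to the sphere. Neither proof needs them, so we do not count their omission as a saving.

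**Table 1. Each lemma replaces three separate arguments.**

| Task | Zhu et al. [1] | This paper |
|---|---|---|
| Points err | Gaussian regression and conditioning | lines parallel to $v$ |
| Points do not tie | zero sets of multivariate polynomials | the same lines |
| Unaligned limits | separate Gaussian argument | the same lines |
| Denominators | tolerance $\delta/5$, lower bound $3/5$, estimates of $w^{-1/2}$ | cleared |
| Ranking | perturbation bound for each ratio | one threshold between them |
| Error probability | Chebyshev and a union bound over five events | one Markov inequality |

## 5 Conclusion

The separation between points and trajectories follows from two facts about signs. A point margin that is negative in one admissible direction stays negative with positive limiting probability. A trajectory margin cannot lose its positive sign until the sampling errors have used up the whole event gap.

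---

# Supplementary Material

## A Proofs

### A.1 Setting and standard facts

We keep the notation of Sec. 3.1. Both marginals of $\Lambda$ are $\mu$. The law $\Lambda$ is invariant under $S_t\times S_t$, because $\mathbb E[a\circ S_t\mid u]=\mathbb E[a\mid u]\circ R_t$ and $R_t$ preserves $\gamma$. Stationarity and Cauchy–Schwarz in $L^2(\Lambda)$ thus give
$$
\mathbb E\,(n,n',w,w')=(r,r',1,1),\qquad |r|,|r'|\le1 . \tag{3}
$$

We use the basic rules of convergence in distribution [7, Ch. 2]. It is preserved by continuous maps and by adjoining a sequence that converges in probability to a constant. Moreover, $Y_T\Rightarrow Y$ and $\Pr[Y=0]=0$ imply $\Pr[Y_T>0]\to\Pr[Y>0]$.

### A.2 Lemma 1: one direction

*Proof.* For each $y\in V$, the function $t\mapsto F(y+tv)$ is a polynomial of degree one or two with leading coefficient $F(v)<0$. So on every line in $V$ parallel to $v$, the form $F$ has at most two zeros and is negative on a half-line. Since $\zeta$ has a strictly positive density on $V$, Fubini's theorem gives both claims. ∎

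### A.3 Lemma 2: one threshold

*Proof.* Choose $\lambda$ with $r'+e'<\lambda<r-e$. Then $|\lambda|\le1$, so $|\lambda\sqrt s-\lambda|\le|s-1|$ for all $s\ge0$. Consequently,
$$
n-\lambda\sqrt w\ \ge\ r-\lambda-e\ >\ 0,\qquad
\lambda\sqrt{w'}-n'\ \ge\ \lambda-r'-e'\ >\ 0 .
$$
Hence $n/\sqrt w>\lambda>n'/\sqrt{w'}$. ∎

### A.4 Theorem 1: separation of points and trajectories

*Proof.* **Part (i): points.**

*Step 1 (the limiting form).* For $v=(v_q,v_c,v_{c'})$, put
$$
F(v)=\begin{cases}\tfrac12\big(\|v_q-v_{c'}\|^2-\|v_q-v_c\|^2\big)&\text{if }z_q^*=z_c^*,\\[2pt] z_q^*\cdot(v_c-v_{c'})&\text{otherwise.}\end{cases}
$$
In the first case, $T\Delta^{\rm pt}_T=F(\xi)$ because $\|z_c\|=\|z_{c'}\|$. In the second, $\sqrt T\Delta^{\rm pt}_T=z_q\cdot(\xi_c-\xi_{c'})$, and $z_q\to z_q^*$ in probability. In both cases, (A1) shows that a positive multiple of $\Delta^{\rm pt}_T$ converges in distribution to $F(\zeta)$.

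*Step 2 (a negative direction).* Let $V$ be the support of $\zeta$. In the first case, some $v\in V$ has $v_q=v_{c'}\ne v_c$. Otherwise the rule $v_q-v_{c'}\mapsto v_c-v_q$, for $v\in V$, would be a well-defined linear map, contrary to (A2). This $v$ has $F(v)<0$. In the second case, (A2) says that the linear form $F$ is nonzero on $V$, so it again takes a negative value there.

By Lemma 1, $F(\zeta)$ has no atom at zero and is negative with positive probability. Therefore
$$
\Pr[\Delta^{\rm pt}_T>0]\ \longrightarrow\ \Pr[F(\zeta)>0]<1 .
$$
This limit is the stated $p^*$, since for linear $F$ the symmetry of $\zeta$ makes it $1/2$.

**Part (ii): trajectories.** Define $e,e'$ by (2).

*Step 1 (errors must cover the gap).* Suppose $\Delta_T\le0$. If all denominators in (1) are positive, Lemma 2 gives $e+e'\ge\delta$. The same holds if one vanishes. Indeed, $w=0$ forces $n=0$, $w'=0$ forces $n'=0$, and $w_q=0$ forces both. Then $e+e'$ is at least $|r|+1$, $1+|r'|$ or $|r|+|r'|$, respectively, and each of these is at least $\delta$.

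*Step 2 (Markov's inequality).* By (3) and (A3), $e+e'$ is a sum of four terms, each of $L^2$ norm at most $\sqrt{\Gamma/T}$. Hence
$$
\Pr[\Delta_T\le0]\le\Pr[e+e'\ge\delta]\le\frac{\mathbb E[(e+e')^2]}{\delta^2}\le\frac{16\,\Gamma}{\delta^2\,T}. \qquad ∎
$$

## B The companion theorems

Theorem 1 does not depend on this section. Here we use two classical results about a measurable, measure-preserving flow on a standard probability space.

- **Birkhoff's theorem [8].** The window averages of an integrable function converge almost surely. For an ergodic flow, the limit is the mean.
- **The spectral theorem [9].** Each real $a\in L^2$ has a finite positive measure $\sigma_a$ on $\mathbb R$ with $\mathbb E[a(S_tx)\,a(S_sx)]=\int\mathrm e^{\mathrm i(t-s)\alpha}\,d\sigma_a(\alpha)$. The mass $\sigma_a(\{\omega\})$ is the squared norm of the projection of $a$ onto the eigenfunctions of frequency $\omega$.

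### B.1 Condition collapse

This result is already a direct application of Birkhoff's theorem in [1]. We record that argument and claim no simplification of it.

**Theorem S1** ([1, Theorem 1]). *Suppose the flow is ergodic, $g:X\to\mathbb R^k$ is measurable, and $\Psi$ is a weakly continuous function of probability measures on $\mathbb R^k$. Let $\nu_T^x$ be the law of $g(S_tx)$ for $t$ uniform in $[0,T]$. Then $\Psi(\nu_T^x)\to\Psi(g_\#\mu)$ for almost every $x$.*

*Proof.* Apply Birkhoff's theorem to $\varphi\circ g$ for each $\varphi$ in a countable, uniformly dense subset of $C_c(\mathbb R^k)$. Outside one null set, this gives $\nu_T^x\Rightarrow g_\#\mu$. Now apply $\Psi$. ∎

The same proof works when $\Psi$ is continuous with respect to the integrals of any other countable family of functions $\varphi$ with $\varphi\circ g\in L^1$. This is the variant (P2) in [1].

### B.2 Three levels of agreement

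For the third limit below, [1] cites the description of all invariant functions of a product flow. A direct second-moment calculation is enough.

**Theorem S2** ([1, Theorem 2]). *Suppose $\Lambda$ is ergodic and every coordinate of $f$ is orthogonal to all eigenfunctions of $S_t$. Draw $\tilde x$ independently of $x$ from an ergodic flow $\tilde S_t$, possibly $S_t$ itself, with normalized candidate dynamics layer $\tilde h$. Then, almost surely,*
$$
\kappa(x,x)\to r,\qquad\kappa(x,x')\to r',\qquad\kappa(x,\tilde x)\to0 .
$$
*Moreover, $\delta=\int\big(\mathbb E[f\cdot h\mid u]-\mathbb E[f\mid u]\cdot\mathbb E[h\mid u]\big)\,d\gamma$.*

*Proof.* *Step 1 (ergodic averages).* The flow $S_t$ is ergodic, being a factor of the ergodic flow on pairs. By Birkhoff's theorem, the average squared norm of each trajectory tends to $1$, and $(n,n')\to(r,r')$. This gives the first two limits. The formula for $\delta$ follows from the definition of $\Lambda$.

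*Step 2 (an independent event).* Let $a$ and $b$ be corresponding coordinates of $f$ and $\tilde h$, and put $A_T=\langle a(S_tx)\,b(\tilde S_t\tilde x)\rangle_T$. Independence and dominated convergence give
$$
\mathbb E[A_T^2]=\iint\big|\langle\mathrm e^{\mathrm it(\alpha+\beta)}\rangle_T\big|^2\,d\sigma_a(\alpha)\,d\sigma_b(\beta)\ \longrightarrow\ \int\sigma_a(\{-\beta\})\,d\sigma_b(\beta)=0,
$$
since $\sigma_a$ has no atoms. Birkhoff's theorem for the product flow shows that $A_T$ converges almost surely, so its limit is zero. Summing over coordinates and normalizing by Step 1 gives the third limit. ∎

## C Scope

As in [1], the encoders are fixed, and (A1)–(A3) are hypotheses. The tolerance in Lemma 2 is optimal, but we do not claim that the constant $16$ is.
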